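# AN OPTIMAL RULE FOR STOPPING NESTEROV'S METHOD FROM ITS FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's optimal gradient method is often stopped when its function values stall. For convex problems, with a constant stepsize and no restarts, this paper determines what a deterministic rule that sees only these values can guarantee. A mean of the values, in which the $j$th has weight of order $j^5$, is shown to be nonincreasing, and its distance from the best value controls the error. Given the Lipschitz constant $L$ and a bound $R$ on the initial distance to a minimizer, this yields a rule that certifies accuracy $\varepsilon$. For every nonincreasing bound on the error sequence, the worst-case stopping time of this rule is optimal among such rules up to an absolute constant. In particular, let $N=\sqrt{LR^2/\varepsilon}$ and $2\le k\le N$. On problems for which the iterates are optimal from iteration $k$ on, certification takes $\Theta(\sqrt{kN})$ iterations in the worst case. A rule that sees only the best values found so far needs $\Omega(N)$ iterations even for $k=2$.

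**Key words.** convex optimization, optimal gradient methods, stopping criteria, a posteriori error bounds, lower bounds

**AMS subject classifications.** 90C25, 90C47, 90C60

## 1. Introduction.

Consider the convex problem

$$
\Phi^*=\min_{\mathbf x\in X}\ \{\Phi(\mathbf x)\equiv F(h_1(\mathbf x),\dots,h_m(\mathbf x))\},\tag{1.1}
$$

where the $h_i$ are smooth and $F$ is, for instance, the max function. The ISAP method of Beck, Ben-Tal, and Tetruashvili [3] reduces a constrained problem to a sequence of problems of this form. Each is solved by Nesterov's method [9], which is called OPTGRAD in [3].

Let $\varphi_1,\varphi_2,\dots$ be the function values produced by OPTGRAD, and call $\varphi_{[k]}=\min_{j\le k}\varphi_j$ the $k$th *record*. If $L$ is the Lipschitz constant and $R$ bounds the initial distance to a minimizer, then accuracy $\varepsilon$ is guaranteed after $\lceil 2N\rceil$ iterations, where

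$$N=\sqrt{LR^2/\varepsilon}.$$

This count was found excessive in [3]. The deblurring experiment there stops instead at the first $k>W$ for which

$$
\varphi_{[k-W]}-\varphi_{[k]}<\delta,\tag{1.2}
$$

with $W=100$ and $\delta=10^{-4}$. (The two terms are printed in the opposite order in [3]; we follow the accompanying verbal description.) No analysis of (1.2) is given, although the correctness of ISAP depends on the accuracy of the inner solutions.

In this paper we ask *what the function values of OPTGRAD can certify, and how soon*. Without momentum the answer is classical: the error at step $k$ is at most $R\sqrt{2L(\varphi_{k-1}-\varphi_k)}$, so two equal values prove optimality. With momentum, we will see that no finite number of consecutive equal values does.

The setting is given in section 2. In section 3 we show that a weighted mean $M_k$ of $\varphi_1,\dots,\varphi_{k-1}$, updated by a scalar recursion, is nonincreasing and satisfies

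$$
\varphi_{[k]}-\Phi^*\le \frac{22R}{k+1}\sqrt{L\,(M_k-\varphi_{[k]})}.\tag{1.3}
$$

Thus (1.2) acquires a guarantee that tends to zero with $\delta$ once $\varphi_{[k-W]}$ is replaced by $M_k$. The stopping rule based on (1.3) is called MEAN.

Section 4 contains the lower bounds, all of which use smooth unconstrained problems. The worst-case error of (1.2) is of order $LR^2/W^2$ for every $\delta>0$, which is what $W$ iterations guarantee without any test. The main result, Theorem 4.4, considers all problems whose errors lie below a given nonincreasing sequence. On this class, no valid rule based on function values has a smaller worst-case stopping time than MEAN by more than an absolute factor, even if it is designed for that sequence. These lower bounds concern deterministic rules that watch an unmodified run. They do not apply to rules that see gradients or restart the method.

The closest certificates known to us use more than function values. One accumulates the gradients in a linear lower model [10]. Another uses the gradient norm, whose smallest value in $k$ steps can be of order $LRk^{-3/2}$ [7], whereas the right-hand side of (1.3) is always $O(LR^2k^{-2})$. Function values have been used to trigger restarts, heuristically in [11] and with a linear rate under quadratic growth in [1]. For linear systems, arbitrarily long stagnation of GMRES is classical [8]. We know of no earlier determination of what the values of Nesterov's method certify.

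Several of our tools are borrowed. The one-step energy inequality is standard [5]. The multipliers $\pi_k$ below are a discrete form of the integrating factor $t^3$ used for the differential equation of [12]; see [2]. The recursion for $M_k$ has the form of the reference value in the nonmonotone line search of [13]. Huber functions are familiar worst-case examples [6].

## 2. Problem formulation.

### 2.1. The OPTGRAD method.

The following assumptions are in force throughout.

**Assumption A1.** The set $X\subseteq\mathbb R^n$ is closed and convex. Each $h_i:\mathbb R^n\to\mathbb R$ is convex with an $L_i$-Lipschitz gradient. The function $F:\mathbb R^m\to\mathbb R$ is convex, positively homogeneous of degree one, and nondecreasing in each argument, and $L=F(L_1,\dots,L_m)>0$.

**Assumption A2.** Problem (1.1) has an optimal solution $\mathbf x^*$ within distance $R>0$ of the starting point $\mathbf x_0$.

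For fixed $L$ and $R$, let $\mathcal P$ be the class of all such problems, in all dimensions. Let $\mathcal S\subset\mathcal P$ consist of the smooth unconstrained ones, for which $m=1$, $F(y)=y$, and $X=\mathbb R^n$. We denote the Jacobian of $\mathbf h=(h_1,\dots,h_m)$ by $J_{\mathbf h}$.

**Algorithm OPTGRAD.**

- **Initialization:** $\mathbf y_1=\mathbf x_0$, $t_1=1$.
- **Step $k$ ($k\ge1$).**

$$
\begin{aligned}
\mathbf x_k&=\operatorname*{argmin}_{\mathbf x\in X}\Big\{F\big(\mathbf h(\mathbf y_k)+J_{\mathbf h}(\mathbf y_k)(\mathbf x-\mathbf y_k)\big)+\tfrac L2\|\mathbf x-\mathbf y_k\|^2\Big\},\\
t_{k+1}&=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \beta_k=\frac{t_k-1}{t_{k+1}},\qquad
\mathbf y_{k+1}=\mathbf x_k+\beta_k(\mathbf x_k-\mathbf x_{k-1}).
\end{aligned}
$$

We write $\varphi_k=\Phi(\mathbf x_k)$ for $k\ge1$. On $\mathcal S$ the first formula reads $\mathbf x_k=\mathbf y_k-\nabla\Phi(\mathbf y_k)/L$. The next lemma is well known [4, 9]; a proof is included in Appendix A.

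**LEMMA 2.1.** *For every $k\ge1$:*

(a) *$\varphi_k\le\Phi(\mathbf u)+\frac L2\|\mathbf u-\mathbf y_k\|^2-\frac L2\|\mathbf u-\mathbf x_k\|^2$ for all $\mathbf u\in X$;*

(b) *$\varphi_k-\Phi^*\le LR^2/(2t_k^2)$ and $\|\mathbf x_k-\mathbf x^*\|\le R$.*

Put $t_0=0$, so that $t_k^2-t_{k-1}^2=t_k$ for all $k\ge1$, and define

$$
\pi_k=t_kt_{k-1}^2,\qquad \Sigma_k=\sum_{j=1}^k\pi_j,\qquad w_k=\pi_{k+1}^2-\pi_k^2 .
$$

Note that $\pi_1=\Sigma_1=0$. The following facts are verified in Appendix B.

**LEMMA 2.2.** *For $1\le l\le k$:*

(a) *$(k+1)/2\le t_k\le k$ and $t_{k+1}^2\le\frac{11}4t_k^2$;*

(b) *$\beta_k=\pi_k/\pi_{k+1}$ and $1/\pi_{k+1}=t_k^{-2}-t_{k+1}^{-2}$;*

(c) *$\frac12(t_k\pi_k-t_l\pi_l)\le\Sigma_k-\Sigma_l\le t_k\pi_k-t_l\pi_l$;*

(d) *$\Sigma_l/t_l^2\le\Sigma_k/t_k^2$ and $\pi_l/t_l^3\le\pi_k/t_k^3\le1$;*

(e) *$\pi_k^2/t_k^2\le\sum_{j<k}w_j/t_j^2\le4\pi_k^2/t_k^2$, and $w_k=\Theta(k^5)$.*

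### 2.2. Stopping rules.

A *value rule* decides deterministically after each iteration $k\ge2$, on the basis of $\varphi_1,\dots,\varphi_k$, whether to stop. It may also use $L$, $R$, $\varepsilon$, and the dimension. When it stops, an iterate with value $\varphi_{[k]}$ is returned. A *record rule* is a value rule that uses the values only through $\varphi_{[1]},\dots,\varphi_{[k]}$, as (1.2) does.

A rule is *$\varepsilon$-valid* on a class if $\varphi_{[k]}-\Phi^*\le\varepsilon$ whenever it stops at iteration $k$ on a problem of that class.

## 3. The MEAN stopping rule.

### 3.1. The rule.

For $k\ge2$ let

$$
M_k=\frac1{\pi_k^2}\sum_{j=1}^{k-1}w_j\varphi_j,\qquad S_k=M_k-\varphi_{[k]}.\tag{3.1}
$$

The weights $w_j/\pi_k^2$ are positive and sum to one, so $S_k\ge0$. By Lemma 2.2(b), the mean can be updated as follows.

**Algorithm MEAN.**

- **Initialization:** Choose $\varepsilon>0$, perform one step of OPTGRAD, and set $M_2=\varphi_1$.
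- **Step $k$ ($k\ge2$).** Perform step $k$ of OPTGRAD. If $11R\sqrt{LS_k}\le\varepsilon t_k$, stop. Otherwise set

$$
M_{k+1}=\beta_k^2M_k+(1-\beta_k^2)\varphi_k.\tag{3.2}
$$

### 3.2. Error analysis.

We first show that the function values bound the rescaled steps

$$\mathbf p_k=\pi_k(\mathbf x_k-\mathbf x_{k-1}).$$

**LEMMA 3.1.** *For $k\ge2$ we have $\varphi_k\le M_k$ and $M_{k+1}\le M_k$. Moreover, for $K\ge2$,*

$$
\|\mathbf p_k\|\le\pi_K\sqrt{2S_K/L},\qquad k=1,\dots,K.\tag{3.3}
$$

*Proof.* Apply Lemma 2.1(a) at step $j+1$ with $\mathbf u=\mathbf x_j$, and multiply by $\pi_{j+1}^2$. Since $\pi_{j+1}\beta_j=\pi_j$, we obtain

$$
\pi_{j+1}^2\varphi_{j+1}+\tfrac L2\|\mathbf p_{j+1}\|^2\le\pi_j^2\varphi_j+\tfrac L2\|\mathbf p_j\|^2+w_j\varphi_j .
$$

Summation over $j<k$ gives $\frac L2\|\mathbf p_k\|^2\le\pi_k^2(M_k-\varphi_k)$. Hence $\varphi_k\le M_k$, and (3.2) yields $M_{k+1}\le M_k$. For $2\le k\le K$ it also follows that

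$$
\tfrac L2\|\mathbf p_k\|^2\le\pi_k^2(M_k-\varphi_{[K]})=\sum_{j<k}w_j(\varphi_j-\varphi_{[K]})\le\pi_K^2S_K .
$$

Finally, $\mathbf p_1=\mathbf 0$. □

**THEOREM 3.2 (error bound from function values).** *For every $K\ge2$ and $\mathbf u\in X$,*

$$
\varphi_{[K]}-\Phi(\mathbf u)\le\frac{8\|\mathbf x_K-\mathbf u\|\sqrt{LS_K}}{t_K}+48S_K.\tag{3.4}
$$

*Furthermore,*

$$
\varphi_{[K]}-\Phi^*\le\frac{11R\sqrt{LS_K}}{t_K},\qquad S_K\le M_K-\Phi^*\le\frac{2LR^2}{t_K^2}.\tag{3.5}
$$

*Proof.* Let $P=\pi_K\sqrt{2S_K/L}$. For $k\ge2$ we have $\mathbf y_k-\mathbf x_k=(\mathbf p_{k-1}-\mathbf p_k)/\pi_k$ and $\mathbf x_k=\mathbf x_{k-1}+\mathbf p_k/\pi_k$. Lemma 2.1(a) therefore gives

$$
\begin{aligned}
\frac{\pi_k}L(\varphi_k-\Phi(\mathbf u))
&\le\langle\mathbf p_{k-1}-\mathbf p_k,\mathbf x_k-\mathbf u\rangle+\frac{\|\mathbf p_{k-1}-\mathbf p_k\|^2}{2\pi_k}\\
&=\langle\mathbf p_{k-1},\mathbf x_{k-1}-\mathbf u\rangle-\langle\mathbf p_k,\mathbf x_k-\mathbf u\rangle+\frac{\|\mathbf p_{k-1}\|^2+\|\mathbf p_k\|^2}{2\pi_k}.
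\end{aligned}
$$

Let $l$ be the largest index with $t_l^2\le t_K^2/2$. Since $t_2^2>2$, we have $1\le l<K$. Put

$$U=\sum_{k=l+1}^K\frac1{\pi_k}=t_l^{-2}-t_K^{-2}.$$

By (3.3), $\|\mathbf x_l-\mathbf x_K\|\le PU$. Summing the preceding inequality over $k=l+1,\dots,K$ and using (3.3) again, we get

$$
\frac{\Sigma_K-\Sigma_l}L\,(\varphi_{[K]}-\Phi(\mathbf u))\le2P\|\mathbf x_K-\mathbf u\|+2P^2U.\tag{3.6}
$$

The choice of $l$ and Lemma 2.2(a) give $t_K^2<2t_{l+1}^2\le\frac{11}2t_l^2$, so $U\le9/(2t_K^2)$. By Lemma 2.2(d), $t_l\pi_l\le t_K\pi_K/4$, and so $\Sigma_K-\Sigma_l\ge\frac38t_K\pi_K$ by Lemma 2.2(c). Substituting in (3.6),

$$
\varphi_{[K]}-\Phi(\mathbf u)\le\frac{16\sqrt2}3\,\frac{\|\mathbf x_K-\mathbf u\|\sqrt{LS_K}}{t_K}+48S_K\frac{\pi_K}{t_K^3},
$$

which implies (3.4).

If $\sqrt{S_K}\ge\sqrt LR/(22t_K)$, the first inequality of (3.5) follows from Lemma 2.1(b). Otherwise $48S_K\le3R\sqrt{LS_K}/t_K$, and it follows from (3.4) with $\mathbf u=\mathbf x^*$. The remaining inequalities follow from (3.1) and Lemmas 2.1(b) and 2.2(e). □

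**COROLLARY 3.3.**

(a) *MEAN is $\varepsilon$-valid on $\mathcal P$ and stops within $\max\{2,8N\}$ iterations.*

(b) *Let $W\ge1$ be an integer and $\delta>0$. The rule that stops at the first $k>W$ with $M_k-\varphi_{[k]}\le\delta$ stops within $\max\{W+1,\sqrt{8LR^2/\delta}\}$ iterations, with error at most $22R\sqrt{L\delta}/(W+2)$.*

(c) *Let $X^*$ be the optimal set, and suppose that $\Phi(\mathbf x)-\Phi^*\ge\frac\mu2\operatorname{dist}(\mathbf x,X^*)^2$ on $X$ for some $\mu>0$. Then for all $k\ge2$,*

$$
S_k\le M_k-\Phi^*\le\Big(98+\frac{128L}{\mu t_k^2}\Big)S_k .
$$

*Proof.* Parts (a) and (b) follow from (3.5), $11\sqrt2<16$, and $t_k\ge(k+1)/2$.

For (c), let $\Delta=M_k-\Phi^*$. Since $\varphi_k\le M_k$, the point $\mathbf u\in X^*$ nearest to $\mathbf x_k$ satisfies $\|\mathbf x_k-\mathbf u\|^2\le2\Delta/\mu$. By (3.4),

$$
\Delta\le49S_k+\frac8{t_k}\sqrt{\frac{2\Delta LS_k}\mu}\le49S_k+\frac\Delta2+\frac{64LS_k}{\mu t_k^2}.\qquad\square
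$$

*Remark 3.1.* The rule in part (b) does not need $R$. Also, the structure of (1.1) entered this section only through Lemma 2.1, so the results hold for FISTA with a constant stepsize [4] as well.

*Remark 3.2.* By [3, Theorem 3.1], the output of ISAP is $\varepsilon$-optimal and $\varepsilon$-feasible whenever every subproblem is solved to accuracy $\varepsilon/3$. If $X$ is compact and the inner runs start in $X$, then MEAN with $R=\operatorname{diam}X$ and accuracy $\varepsilon/3$ meets this requirement.

## 4. Lower bounds.

Multiplying $\Phi$ and $L$ by the same number does not change the iterates. In the constructions we therefore take $L=1$, and we start at the origin. All the functions will be separable members of $\mathcal S$, so OPTGRAD acts on each coordinate independently.

Define $\sigma_1=1$, $\sigma_j=1+\beta_{j-1}\sigma_{j-1}$, and $D_j=\sigma_1+\dots+\sigma_j$. Then $\sigma_2=1$ and $\pi_j\sigma_j=\Sigma_j$. By Lemma 2.2(c),

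$$
\max\{1,t_j/2\}\le\sigma_j\le t_j,\qquad D_j\le t_j^2.\tag{4.1}
$$

As long as a univariate function has derivative $-s$ at the points $y_1,\dots,y_j$, the $j$th iterate is $sD_j$, and $y_j=sD_j-s$.

For $s>0$, let $H_s$ be the one-sided Huber function:

$$
H_s(a)=\begin{cases}0,&a\le0,\\ a^2/2,&0\le a\le s,\\ sa-s^2/2,&a\ge s.\end{cases}
$$

On the function $a\mapsto H_s(sD_k-a)$, the method reaches the minimizer $sD_k$ at step $k$. It then keeps moving to the right through the optimal set. Its values are

$$
\psi_j(s,k)=\begin{cases}s^2(D_k-D_j-\tfrac12),&j<k,\\0,&j\ge k.\end{cases}\tag{4.2}
$$

On the function $b\mapsto H_g(R/2-b)$ with $0<g\le R/(10t_K^2)$, we have $gD_K+g\le R/5$. The first $K$ iterates thus stay in the linear part, and their values are

$$
\frac{gR}2-\frac{g^2}2-g^2D_j\ \ge\ \frac{gR}4,\qquad j=1,\dots,K.\tag{4.3}
$$

We call this function a *drift*. Its error is of first order in $g$, while its effect on differences of values is of second order. The constructions conceal that effect by letting other coordinates spend their remaining momentum on moving uphill.

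### 4.1. Record rules.

**THEOREM 4.1.** *Let $K\ge2$. There are two problems in $\mathcal S$, both in two variables, with the same records $\varphi_{[1]},\dots,\varphi_{[K]}$. The first has $\varphi_j=\Phi^*$ for all $j\ge2$, and the second has $\varphi_{[K]}-\Phi^*\ge LR^2/(50t_K^2)$. Consequently:*

(a) *For every integer $W\ge1$ and every $\delta>0$, the worst-case error of rule (1.2), over $\mathcal S$ or $\mathcal P$, lies between $\frac1{50}$ and $2$ times $LR^2/(W+2)^2$.*

(b) *Suppose that a record rule is $\varepsilon$-valid on $\mathcal S$ and stops within $K$ iterations on all problems of $\mathcal S$ that have $\varphi_j=\Phi^*$ for all $j\ge2$. Then $K\ge N/8$.*

*Proof.* Let $s=R/4$ and $g=s/(5t_K^2)$. The second problem is to minimize

$$
\Phi(a,b)=H_s(2s-a)+H_g(a-2s)+H_g(R/2-b).
$$

Its gradient is 1-Lipschitz, and its minimum value $0$ is attained at $(R/2,R/2)$.

The first coordinate satisfies $a_1=s$ and $a_2=2s$. Define $a_3,\dots,a_K$ as the iterates that result if the derivative in this coordinate equals $g$ at $y_3,\dots,y_K$. Then

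$$\pi_j(a_j-a_{j-1})=\pi_2s-g(\Sigma_j-\Sigma_2).$$

Since $\pi_2=t_2$, this gives $a_j-a_{j-1}\ge t_2s/\pi_j-gt_j$. Put $\Delta_j=t_j^2-t_2^2$, which is at least $1$ for $j\ge3$. Summing with Lemma 2.2(b) and using $5/t_2>3$, we get

$$
a_j-2s\ge\Delta_j\Big(\frac s{t_2t_j^2}-g\Big)\ge2g\Delta_j,\qquad 3\le j\le K.
$$

Thus $y_j=a_j+g\ge2s+g$, where the derivative is indeed $g$. So the $a_j$ are the true iterates. By (4.1) and (4.3),

$$\varphi_j-\varphi_2\ge2g^2\Delta_j-\tfrac12g^2-g^2\Delta_j>0,\qquad 3\le j\le K.$$

Also $\varphi_1-\varphi_2=s^2/2+g^2$. Hence the records of indices $2,\dots,K$ all equal

$$\varphi_2=g\Big(\frac R2-\frac52g\Big)\ge\frac25gR=\frac{R^2}{50t_K^2}.$$

For the first problem take $H_r(2r-a)+\varphi_2$, where $r=\sqrt{s^2+2g^2}\le R/2$. By (4.2) it has the same records.

The lower bound in (a) follows by taking $K=W+2$, since (1.2) holds at $k=W+2$. The upper bound is Lemma 2.1(b). In (b), the rule stops at the same iteration on both problems, so $\varepsilon\ge LR^2/(50K^2)$. □

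### 4.2. Two problems with the same values.

To defeat a rule that sees every value, the drift must be canceled exactly. The next lemma does this.

**LEMMA 4.2.** *Let $L=1$, $2\le k\le K$, $s>0$, and $g=s\Sigma_k/(5\Sigma_K)$. There is a convex function $\phi:\mathbb R\to\mathbb R$ with a 1-Lipschitz derivative, whose minimum value $0$ is attained in $[0,sD_k]$, and whose OPTGRAD iterates from $0$ satisfy*

$$
\phi(a_j)=\psi_j(s,k)+g^2(D_j-D_k),\qquad j=1,\dots,K.\tag{4.4}
$$

*Proof. The first $k$ steps.* Let $\tilde s=\sqrt{s^2-g^2}$, and set

$$
\eta=\frac{g^2}{2\tilde s}\quad\text{if }k\ge3,\qquad \eta=\tilde s-\sqrt{\tilde s^2-g^2}\quad\text{if }k=2.
$$

Since $g\le s/5$, in both cases $0\le\eta\le g^2/\tilde s\le\tilde s/24$ and $\tilde s-\eta\ge4s/5$. Put $a^*=\tilde sD_k-\eta$, and define $\phi(a)=H_{\tilde s}(a^*-a)$ for $a\le a^*$.

For $j<k$ the point $y_j=\tilde sD_j-\tilde s$ lies in the linear part, so $a_j=\tilde sD_j$. At step $k$ we have $a^*-y_k=\tilde s-\eta\in[0,\tilde s]$, so $a_k=a^*$. Thus (4.4) holds for $j=k$.

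If $k\ge3$ and $j<k$, then $a^*-a_j\ge\tilde s\sigma_k-\eta\ge\tilde s$, because $\sigma_k\ge t_3/2>25/24$. Hence

$$\phi(a_j)=\tilde s^2(D_k-D_j)-\tfrac12s^2,$$

which is (4.4). If $k=2$, then $\phi(a_1)=\frac12(\tilde s-\eta)^2=\frac12s^2-g^2$, which is again (4.4).

Writing $v_j=a_j-a_{j-1}$, we note that

$$
\pi_kv_k=\pi_k(\tilde s\sigma_k-\eta)\ge(\tilde s-\eta)\Sigma_k\ge4g\Sigma_K.\tag{4.5}
$$

*The remaining steps.* We construct slopes $0=q_k\le q_{k+1}\le\dots\le q_K\le g$ such that, for $k<j\le K$, the steps $v_j=\beta_{j-1}v_{j-1}-q_j$ satisfy

$$
v_j\ge g,\qquad q_jv_j-\tfrac12(q_j^2-q_{j-1}^2)=g^2\sigma_j.\tag{4.6}
$$

Suppose that this has been done up to index $j-1$, and let $r=\beta_{j-1}v_{j-1}$. By (4.5),

$$
\pi_jr=\pi_kv_k-\sum_{i=k+1}^{j-1}\pi_iq_i\ge3g\Sigma_K\ge3g\pi_j\sigma_j ,
$$

so $r\ge3g\sigma_j$. Consider the continuous function

$$Q(q)=q(r-q)-\tfrac12(q^2-q_{j-1}^2).$$

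At the right end of $[q_{j-1},g]$ we have $Q(g)\ge g^2(3\sigma_j-\frac32)\ge g^2\sigma_j$. At the left end, $Q(q_{j-1})=0$ if $j=k+1$. If $j>k+1$, then (4.6) at index $j-1$ gives

$$
Q(q_{j-1})\le\beta_{j-1}q_{j-1}(v_{j-1}-q_{j-1})\le\beta_{j-1}g^2\sigma_{j-1}\le g^2\sigma_j .
$$

Hence some $q_j\in[q_{j-1},g]$ satisfies $Q(q_j)=g^2\sigma_j$. Since $v_j=r-q_j\ge2g$, this establishes (4.6).

Set $a_j=a_{j-1}+v_j$ for $k<j\le K$. Extend $\phi$ continuously to the right of $a_k=a^*$ by

$$
\phi'(a)=\operatorname{median}\{q_{j-1},\,a-a_{j-1},\,q_j\}\quad\text{on }[a_{j-1},a_j],
$$

and by $\phi'=q_K$ on $[a_K,\infty)$. Since $v_j\ge q_j$, the derivative is continuous, nondecreasing, and 1-Lipschitz. It vanishes at $a^*$.

The extrapolated point at step $j>k$ is $y_j=a_j+q_j$. It lies in $[a_j,a_{j+1}]$ if $j<K$, and in $[a_K,\infty)$ if $j=K$. In either case $\phi'(y_j)=q_j$, so the $a_j$ are the iterates of OPTGRAD. Integration and (4.6) give

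$$\phi(a_j)-\phi(a_{j-1})=q_jv_j-\tfrac12(q_j^2-q_{j-1}^2)=g^2\sigma_j ,$$

which proves (4.4) for $j>k$. □

Several such coordinates, with different values of $k$, can conceal a single drift together.

**THEOREM 4.3.** *Let $K\ge2$, and let $d_2,\dots,d_K\ge0$ satisfy $\sum_kt_k^2d_k\le LR^2/4$. Suppose that exactly $\nu\ge1$ of them are positive. Then there are two problems in $\mathcal S$, both in $\nu+1$ variables, with the same values $\varphi_1\ge\dots\ge\varphi_K$, such that*

(a) *on the first, $\varphi_j-\Phi^*\le\sum_{j<k\le K}d_k$ for every $j\ge1$;*

(b) *on the second,*

$$
\varphi_{[K]}-\Phi^*\ge\frac R{40\,t_K\pi_K}\Big(L\sum_{k=2}^K\pi_k^2d_k\Big)^{1/2}.
$$

*Proof.* Take $L=1$, and let all sums run over the indices with $d_k>0$. Put

$$
s_k=\frac{\sqrt{d_k}}{t_k},\qquad g_k=\frac{s_k\Sigma_k}{5\Sigma_K},\qquad g=\Big(\sum_kg_k^2\Big)^{1/2}.
$$

Let $\phi_k$ be the function of Lemma 4.2 for the pair $(s_k,k)$. The two objective functions, of the variables $a^{(k)}$ and $b$, are

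$$
\Phi_1=\sum_kH_{s_k}(s_kD_k-a^{(k)}),\qquad
\Phi_2=\sum_k\phi_k(a^{(k)})+H_g(R/2-b)+c ,
$$

where $c$ is a constant. By (4.1), $\sum_k(s_kD_k)^2\le\sum_kt_k^2d_k\le R^2/4$. Hence both functions have a minimizer of norm at most $R$. Part (a) and the monotonicity of the values follow from (4.1) and (4.2).

By Lemma 2.2(c) and (d),

$$
\frac{\pi_k\sqrt{d_k}}{10\,t_K\pi_K}\le g_k\le\frac{t_k\sqrt{d_k}}{5t_K^2}.\tag{4.7}
$$

The upper bound gives $g\le R/(10t_K^2)$, so (4.3) applies. When (4.3) is added to the sum of the identities (4.4), the terms $-g^2D_j$ and $\sum_kg_k^2D_j$ cancel. For a suitable $c$, the $j$th value of $\Phi_2$ is therefore $\sum_k\psi_j(s_k,k)$ for all $j\le K$. This is also the $j$th value of $\Phi_1$.

The error of $\Phi_2$ at each of these steps is at least that of the drift, which is at least $gR/4$. The lower bound in (4.7) now gives (b). □

### 4.3. Optimality of MEAN.

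An *envelope* is a nonincreasing sequence $e=(e_1,e_2,\dots)$ with $0\le e_j\le LR^2/(2t_j^2)$. Let $\mathcal P(e)$ and $\mathcal S(e)$ consist of the problems in $\mathcal P$ and $\mathcal S$ for which $\varphi_j-\Phi^*\le e_j$ for all $j$. By Lemma 2.1(b), the upper bound imposed on $e_j$ entails no loss of generality. Define

$$
\bar e_K=\frac1{\pi_K^2}\sum_{j<K}w_je_j,\qquad
K_\varepsilon(e)=\min\big\{K\ge2:\ R\sqrt{L\bar e_K}\le\varepsilon t_K\big\}.
$$

**THEOREM 4.4 (optimality for every envelope).** *Let $e$ be an envelope and $\varepsilon>0$.*

(a) *MEAN, which does not use $e$, is $\varepsilon$-valid on $\mathcal P$ and stops within $22K_\varepsilon(e)$ iterations on every problem in $\mathcal P(e)$.*

(b) *If a value rule, which may depend on $e$, is $\varepsilon$-valid on $\mathcal S$ and stops within $K$ iterations on every problem in $\mathcal S(e)$, then $K\ge K_\varepsilon(e)/454$.*

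*Proof.* Since $e$ is nonincreasing, so is $\bar e_K$. Also $t_{2cK}\ge ct_K$ for every integer $c\ge1$. Therefore

$$
K_{\varepsilon/c}(e)\le2c\,K_\varepsilon(e).\tag{4.8}
$$

(a) Validity was shown in Corollary 3.3. On $\mathcal P(e)$ we have $S_K\le M_K-\Phi^*\le\bar e_K$. Hence MEAN stops by iteration $K_{\varepsilon/11}(e)$, and (4.8) applies.

(b) By (4.8), it suffices to prove that

$$
R\sqrt{L\bar e_K}\le227\,\varepsilon t_K.\tag{4.9}
$$

We may assume that $Z\equiv\pi_K^2\bar e_K$ is positive. Let $\hat d_k=e_{k-1}-e_k$ for $2\le k<K$, and let $\hat d_K=e_{K-1}$. Then $e_j=\sum_{k>j}\hat d_k$ for $j<K$. Since $\pi_k^2=\sum_{j<k}w_j$, exchanging the order of summation gives

$$\sum_{k=2}^K\pi_k^2\hat d_k=Z.$$

The numbers $\hat d_k$ may violate the hypothesis of Theorem 4.3, so we discard the early ones. Let $l$ be the smallest index with $\sum_{k\le l}\pi_k^2\hat d_k\ge Z/2$. Then $\sum_{k\ge l}\pi_k^2\hat d_k\ge Z/2$ as well. By Lemma 2.2(e),

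$$
\frac Z2\le\sum_{k\le l}\pi_k^2\hat d_k\le\sum_{j<l}w_je_j\le\frac{2LR^2\pi_l^2}{t_l^2}.
$$

As $t_k/\pi_k=t_{k-1}^{-2}$ is decreasing, it follows that

$$\sum_{k\ge l}t_k^2\hat d_k\le\frac{t_l^2}{\pi_l^2}Z\le4LR^2.$$

Apply Theorem 4.3 with $d_k=\hat d_k/16$ for $k\ge l$ and $d_k=0$ otherwise. The first problem belongs to $\mathcal S(e)$, so the rule stops on it within $K$ iterations. It stops at the same iteration on the second problem, since it sees the same values. Validity on the second problem requires

$$
\varepsilon\ge\frac R{40\,t_K\pi_K}\sqrt{\frac{LZ}{32}}=\frac{R\sqrt{L\bar e_K}}{40\sqrt{32}\;t_K}.
$$

Since $40\sqrt{32}<227$, this proves (4.9). □

No attempt has been made to optimize the constants.

### 4.4. Examples.

*Example 4.5 (exact plateaus).* Let $2\le k\le K$. The largest possible error of a run with $\varphi_k=\dots=\varphi_K=\varphi_{[K]}$ lies between $\frac1{80}$ and $16$ times

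$$
\frac{LR^2\,t_{k-1}^2}{t_K^2\,t_{K-1}^2},
$$

and is thus of order $LR^2k^2/K^4$. For the upper bound, note that

$$\pi_K^2S_K\le\pi_k^2(M_k-\Phi^*)\le2LR^2t_{k-1}^4,$$

and apply (3.5). The lower bound is Theorem 4.3 with the single term $d_k=LR^2/(4t_k^2)$. In particular, for every $K$ there is a smooth convex function of two variables on which the values are exactly constant, and not optimal, from iteration $2$ to iteration $K$.

*Example 4.6 (finite termination).* Let $2\le k\le N$. The problems with $\varphi_j=\Phi^*$ for all $j\ge k$ correspond to the envelope with $e_j=LR^2/(2t_j^2)$ for $j<k$ and $e_j=0$ afterwards. By Lemma 2.2(e), $\bar e_K$ is of order $LR^2\min\{k,K\}^4/K^6$. Hence

$$K_\varepsilon(e)=\Theta\big(\sqrt{kN}\big).$$

In the worst case, the time needed to recognize convergence from the values is, up to constants, the geometric mean of the actual convergence time and the a priori bound. For $k=2$, MEAN needs $O(\sqrt N)$ iterations, whereas every valid record rule needs $\Omega(N)$ by Theorem 4.1.

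*Example 4.7 (faster rates).* Let $e_j=\frac12LR^2t_j^{-\alpha}$ with $\alpha\ge2$ fixed, and let $N\ge2$. Then $\bar e_K$ is of order $LR^2K^{-6}\sum_{j<K}j^{5-\alpha}$. With constants depending only on $\alpha$,

$$
K_\varepsilon(e)=\begin{cases}\Theta\big(N^{4/(\alpha+2)}\big),&2\le\alpha<6,\\[2pt] \Theta\big(N^{1/2}(\log N)^{1/8}\big),&\alpha=6,\\[2pt] \Theta\big(N^{1/2}\big),&\alpha>6.\end{cases}
$$

Thus faster convergence reduces the order of the certification time only until $\alpha$ passes $6$.

## Appendix A. Proof of Lemma 2.1.

(a) Let $\ell(\mathbf x)=F(\mathbf h(\mathbf y_k)+J_{\mathbf h}(\mathbf y_k)(\mathbf x-\mathbf y_k))$. The function $F$ is monotone and sublinear, so

$$\ell(\mathbf x)\le\Phi(\mathbf x)\le\ell(\mathbf x)+\tfrac L2\|\mathbf x-\mathbf y_k\|^2 .$$

The right-hand side is $L$-strongly convex and is minimized over $X$ at $\mathbf x_k$. Its value at $\mathbf u$ therefore exceeds its value at $\mathbf x_k$ by at least $\frac L2\|\mathbf u-\mathbf x_k\|^2$. This gives (a).

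(b) Let $\mathbf z_0=\mathbf x_0$ and $\mathbf z_k=\mathbf x_{k-1}+t_k(\mathbf x_k-\mathbf x_{k-1})$. Then

$$
\mathbf y_k=(1-t_k^{-1})\mathbf x_{k-1}+t_k^{-1}\mathbf z_{k-1},\qquad
\mathbf x_k=(1-t_k^{-1})\mathbf x_{k-1}+t_k^{-1}\mathbf z_k .
$$

Apply (a) with $\mathbf u=(1-t_k^{-1})\mathbf x_{k-1}+t_k^{-1}\mathbf x^*$, use the convexity of $\Phi$, and multiply by $t_k^2$:

$$
t_k^2(\varphi_k-\Phi^*)+\tfrac L2\|\mathbf z_k-\mathbf x^*\|^2\le t_{k-1}^2(\Phi(\mathbf x_{k-1})-\Phi^*)+\tfrac L2\|\mathbf z_{k-1}-\mathbf x^*\|^2 .
$$

By induction the left-hand side is at most $LR^2/2$. This bounds the error and shows that $\|\mathbf z_k-\mathbf x^*\|\le R$. Finally, $\mathbf x_k$ is a convex combination of $\mathbf z_1,\dots,\mathbf z_k$. □

## Appendix B. Proof of Lemma 2.2.

All parts follow from $t_k^2-t_{k-1}^2=t_k$.

(a) We have $t_k-t_{k-1}=t_k/(t_k+t_{k-1})\in[\frac12,1]$. Also $t_k^2/t_{k+1}^2=1-1/t_{k+1}\ge1-1/t_2>4/11$.

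(b) Since $t_k-1=t_{k-1}^2/t_k$, we get $\beta_k=t_{k-1}^2/(t_kt_{k+1})=\pi_k/\pi_{k+1}$. Also $t_k^{-2}-t_{k+1}^{-2}=1/(t_{k+1}t_k^2)$.

(c) For $k\ge2$, the difference $t_k\pi_k-t_{k-1}\pi_{k-1}=t_{k-1}^2(t_k+t_{k-1})$ lies between $\pi_k$ and $2\pi_k$. Now sum over $k$.

(d) The ratio $\Sigma_k/t_k^2$ is the mean of the increasing numbers $t_0^2,\dots,t_{k-1}^2$ with weights $t_1,\dots,t_k$. Also $\pi_k/t_k^3=1-1/t_k$.

(e) We have

$$w_j/t_j^2=t_j^4-t_{j-1}^4+\pi_{j+1}=t_j(t_j^2+t_{j-1}^2)+\pi_{j+1},$$

so $w_j=\Theta(j^5)$. Summation gives $\sum_{j<k}w_j/t_j^2=t_{k-1}^4+\Sigma_k$. Here $t_{k-1}^4=\pi_k^2/t_k^2$, and $0\le\Sigma_k\le t_k^2t_{k-1}^2\le3t_{k-1}^4$ by (a) and (c). □
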